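# AVERAGING COMMUTING NONEXPANSIVE MAPPINGS IN 2-UNIFORMLY SMOOTH BANACH SPACES WITHOUT STRICT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider finitely many commuting nonexpansive mappings with a common fixed point in a 2-uniformly smooth Banach space, which need not be strictly convex. We prove that every fixed point of a convex combination of them with positive weights is a common fixed point, and we give a dimension-free Hölder estimate. The equality of fixed point sets extends to infinite commuting families for a dense $G_\delta$ set of weights. In these cases the steepest-descent Krasnosel'skii–Mann algorithm solves the variational inequality over the common fixed point set. For other weights it does so once a stopping test is added. The equality can fail for two noncommuting mappings, and for three commuting mappings on a renorming of $\ell_2$ with a uniformly Gâteaux differentiable norm.

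*2020 Mathematics Subject Classification:* 47H09, 47H10, 47J25, 46B20.

*Keywords:* Common fixed point, commuting nonexpansive mappings, variational inequality, random walk.

## 1. Introduction

Let $X$ be a real smooth Banach space with normalized duality mapping $j$. Let $\{F_i\}$ be a finite or countable family of nonexpansive mappings with $C:=\cap_i\mathrm{Fix}(F_i)\ne\emptyset$. For an $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive mapping $A:X\to X$ with $\eta+\gamma>1$, we consider the problem

$$u_*\in C:\quad \langle Au_*,j(u_*-u)\rangle\le0\quad\text{for all }u\in C. \tag{1.1}$$

Parallel methods for (1.1) replace the family by an average. Given weights $s_i>0$ with $\sum_is_i=1$, put

$$S=\sum_i s_iF_i,\qquad S_k=\sum_{i\le k}s_iF_i\Big/\sum_{i\le k}s_i .$$

For a finite family we take $S_k=S$ for all $k$. Following Buong *et al.* [3, 4], Thuy [16] studied an algorithm which, for these averages, reads

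$$x^{k+1}=(I-\lambda_kA)\big(\alpha_kI+(1-\alpha_k)S_k\big)x^k,\qquad x^1\in X, \tag{1.2}$$

under the conditions

**(C1)** $\lambda_k\in(0,1)$ and $\lambda_k\to0$;

**(C2)** $\sum_k\lambda_k=\infty$;

**(C3)** $0<\inf_k\alpha_k\le\sup_k\alpha_k<1$.

In a uniformly smooth space, (1.2) converges to a point of $\mathrm{Fix}(S)$. To conclude that it solves (1.1), one needs

$$\mathrm{Fix}(S)=C. \tag{1.3}$$

The standard source of this equality is the following result.

**Theorem 1.1.** (Bruck [1]) *If $X$ is strictly convex and $C\neq\emptyset$, then* (1.3) *holds.*

Convergence to a point of $C$ is asserted in [16, Theorem 3.9] for arbitrary families in all uniformly smooth spaces. Example 3.8 below shows that a further hypothesis is needed. The natural one is commutativity, under which $C$ is a nonexpansive retract [2].

For commuting linear contractions, (1.3) holds in every Banach space. This is the Brunel–Falkowitz lemma (see [9]), an operator form of the Choquet–Deny theorem [5]. Its proof uses the fact that $S$ commutes with each $F_i$, which is generally false for nonlinear mappings.

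Nonlinear results without strict convexity were obtained by Kirk [11] for averages of $I,F,\dots,F^m$, and by Suzuki [15] for two members of a one-parameter semigroup. For general commuting families, Ishikawa [10] and Suzuki [14] worked on compact sets with iterations that involve longer and longer products. The closest characterization known to us uses the whole semigroup.

**Theorem 1.2.** (Suzuki [13]) *Let a commutative semigroup of nonexpansive mappings act on a convex set which is either compact, or weakly compact in a space with the Opial property. Let $T_\mu$ be the average of the semigroup with respect to an invariant mean $\mu$. Then $\mathrm{Fix}(T_\mu)$ is the common fixed point set.*

We show that in a 2-uniformly smooth space it is enough to average the generators. Strict convexity, compactness and the Opial property are not required. For finitely many commuting mappings and $p\in C$, Theorem 3.4 gives

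$$\max_i\|x-F_ix\|\le M\|x-Sx\|^{\theta}\|x-p\|^{1-\theta}, \tag{1.4}$$

where $M$ and $\theta>0$ depend only on the smoothness constant and the smallest weight.

The proof starts from the observation that, if $x=Sx$, the squared distance from $x$ to an orbit is subharmonic for a random walk on a lattice. Inequalities of this kind also underlie the one-parameter results above. For several mappings they do not suffice, as Example 3.9 shows. The new step is to move the orbit repeatedly towards $x$. By 2-uniform smoothness, a move of size $1/\ell$ remains effective for about $\ell$ steps. The diffusion of the walk during these steps costs only $1/\ell$ times an oscillation, and that oscillation can be taken small.

Section 2 collects the auxiliary facts. In Section 3 we prove (1.4), pass to infinite families, and solve (1.1). We then treat two cases in which less smoothness suffices, and give the counterexamples.

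## 2. Preliminaries

A Banach space is *2-uniformly smooth* if its modulus of smoothness is $O(t^2)$. By [17], this is equivalent to the existence of $K\ge1$ such that

$$\|y+h\|^2\le\|y\|^2+2\langle h,j(y)\rangle+K\|h\|^2\quad\text{for all }y,h\in X. \tag{2.1}$$

The unit sphere of such a space may contain segments. In every smooth space we have

$$2\langle y,j(u)\rangle-\|u\|^2\le\|y\|^2 . \tag{2.2}$$

The assumptions on $A$ mean that

$$\eta\|x-y\|^2\le\langle Ax-Ay,j(x-y)\rangle\le\|x-y\|^2-\gamma\|(I-A)x-(I-A)y\|^2 .$$

Hence $I-\lambda A$ has Lipschitz constant at most $1-\lambda\tau$ for $\lambda\in(0,1]$, where $\tau=1-\sqrt{(1-\eta)/\gamma}>0$.

**Lemma 2.1.** ([19]) *Let $X$ be uniformly smooth and let $B:X\to X$ be nonexpansive with a fixed point. Then* (1.1)*, with $\mathrm{Fix}(B)$ in place of $C$, has a unique solution $u_*$. If $\{x^k\}$ is bounded and $x^k-Bx^k\to0$, then*

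$$\limsup_{k\to\infty}\langle Au_*,j(u_*-x^k)\rangle\le0 .$$

*Proof.* By [19, Theorem 4.1], the points $y_t=t(I-A)y_t+(1-t)By_t$ converge to a solution $u_*$ as $t\to0$. Strong accretivity gives uniqueness. Since $tAy_t=-(1-t)(I-B)y_t$ and $I-B$ is accretive, $\limsup_k\langle Ay_t,j(y_t-x^k)\rangle\le0$. Let $t\to0$ and use the uniform continuity of $j$ on bounded sets. □

**Lemma 2.2.** ([18]) *Let $a_k\ge0$ and $a_{k+1}\le(1-b_k)a_k+b_kc_k$, where $b_k\in[0,1]$, $\sum b_k=\infty$ and $\limsup c_k\le0$. Then $a_k\to0$.*

**Lemma 2.3.** ([14]) *Let $\{x^k\}$ and $\{w^k\}$ be bounded, with $x^{k+1}=\alpha_kx^k+(1-\alpha_k)w^k$ and $\alpha_k$ satisfying* (C3)*. If $\limsup_k(\|w^{k+1}-w^k\|-\|x^{k+1}-x^k\|)\le0$, then $x^k-w^k\to0$.*

We also need an estimate for a random walk. Write $\mathbb N=\{0,1,\dots\}$, let $e_1,\dots,e_m$ be the unit vectors of $\mathbb Z^m$, and put $\mathbf 1=\sum e_i$. Boxes such as $[0,\ell)^m$ consist of integer points. Inequalities between vectors, floors and ceilings are taken coordinatewise. Random variables introduced separately are independent.

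Fix a probability vector $s=(s_1,\dots,s_m)$. Let $\Xi_\nu$ be the position after $\nu$ steps of the walk that starts at $0$ and takes the step $e_i$ with probability $s_i$. For $H:\mathbb N^m\to\mathbb R$ and $a\ge\mathbf 1$, put

$$\mathcal LH(a)=\sum_is_iH(a-e_i)-H(a).$$

For an integer $\ell\ge1$, let

$$Y=\ell\mathbf 1+U'+U'',\quad\text{where $U'$ and $U''$ are uniform on }[0,\ell)^m. \tag{2.3}$$

**Lemma 2.4.** *Let $w\in\mathbb N^m$, and let $H$ have oscillation at most $\omega$ on $w+[0,4\ell]^m$. Then*

$$|\mathbb EH(w+e_i+Y)-\mathbb EH(w+Y)|\le\omega/\ell. \tag{2.4}$$

*Moreover, for $1\le k\le\ell$ and $b=\lceil ks\rceil$,*

$$\sum_{\nu=0}^{k-1}\mathbb E\,\mathcal LH(w+Y+b-\Xi_\nu)\le\mathbb EH(w+Y)-\mathbb EH(w+b+Y)+\frac{5m^2\omega}{\ell}. \tag{2.5}$$

*Proof.* Put $h(d)=\mathbb EH(w+Y+d)$ for $d\in[-\ell,\ell]^m$, and let $\partial_ih(d)=h(d+e_i)-h(d)$. Averaging a difference in the direction $e_i$ over the $i$th coordinate of $U'$ produces a telescoping sum. Hence $|\partial_ih|\le\omega/\ell$, which gives (2.4). Treating a second difference in the same way with $U''$ gives $|\partial_{i'}\partial_ih|\le2\omega/\ell^2$. Going from $0$ to $d$ in $|d|_1$ unit steps, we obtain

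$$h(d)\le h(0)+\sum_id_i\,\partial_ih(0)+2\omega|d|_1^2/\ell^2 .$$

Let $\zeta=b-\Xi_k$. Then $|\mathbb E\zeta_i|\le1$ and $\mathbb E|\zeta|_1^2\le m\sum_i(ks_i+1)\le2m^2\ell$. Thus $\mathbb Eh(\zeta)\le h(0)+5m^2\omega/\ell$. The left side of (2.5) telescopes to $\mathbb Eh(\zeta)-h(b)$, and (2.5) follows. □

## 3. Main results

Until the end of Theorem 3.4 we use the following setting. The space $X$ satisfies (2.1), and $D\subset X$ is convex. The mappings $F_1,\dots,F_m:D\to D$ are nonexpansive and commute. The weights satisfy $s_i\ge\sigma>0$, and $S=\sum s_iF_i$. We fix $x\in D$ and put $\varepsilon=\|x-Sx\|$.

For $a\in\mathbb N^m$, write $F^a=F_1^{a_1}\cdots F_m^{a_m}$. A *random point* is a $D$-valued random variable with finitely many values. We use the norm $\|y\|_2=(\mathbb E\|y\|^2)^{1/2}$. For a random point $z$, put

$$u_a=x-F^az,\qquad G(a)=G_z(a)=\|u_a\|_2^2 .$$

For $a\ge\mathbf 1$, define

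$$\Delta_i(a)=G(a-e_i)+G(a)-2\,\mathbb E\langle F_ix-F^az,j(u_a)\rangle,\qquad \Delta(a)=\sum_is_i\Delta_i(a).$$

Commutativity gives $\|F_ix-F^az\|\le\|u_{a-e_i}\|$, so $\Delta_i(a)\ge0$ by (2.2). Since $Sx-F^az=u_a-(x-Sx)$, we obtain

$$0\le\sigma\Delta_i(a)\le\Delta(a)\le\mathcal LG(a)+2\varepsilon\sqrt{G(a)}. \tag{3.1}$$

The first lemma follows the effect of one move towards $x$ along the orbit.

**Lemma 3.1.** *Let $\mathbf 1\le c=a^0,a^1,\dots,a^k=a$ be a path with steps in $\{e_1,\dots,e_m\}$. Let $t\in[0,1]$ and $z'=(1-t)F^cz+tx$. Then*

$$G_{z'}(a-c)\le G(a)-\big(2t-(k+1)Kt^2\big)G(c)+\frac1\sigma\sum_{\nu=1}^k\Delta(a^\nu).$$

*Proof.* Put $h_\nu=F^{a^\nu-c}z'-F^{a^\nu}z$ and $P_\nu=\mathbb E\langle h_\nu,j(u_{a^\nu})\rangle$. Then $h_0=tu_c$, $\|h_\nu\|\le\|h_0\|$ and $P_0=tG(c)$. If $a^\nu=a^{\nu-1}+e_i$, the nonexpansivity of $F_i$ gives

$$\|F_ix-F^{a^\nu}z-h_\nu\|^2\le\|u_{a^{\nu-1}}-h_{\nu-1}\|^2 .$$

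Bound the left side from below by (2.2) with $u=u_{a^\nu}$, and the right side from above by (2.1). Taking expectations, we get

$$2P_{\nu-1}-2P_\nu\le\Delta_i(a^\nu)+Kt^2G(c).$$

By (2.1) again, $G_{z'}(a-c)=\|u_a-h_k\|_2^2\le G(a)-2P_k+Kt^2G(c)$. Add these inequalities and use (3.1). □

For $L\ge1$, consider the tube

$$Q(L)=\{a\in\mathbb N^m:\ |a-\vartheta s|_\infty\le L\text{ for some }\vartheta\in[0,L^2]\}.$$

It contains $[0,L]^m$, and $Q(L)+Q(L')\subset Q(L+L')$. Define

$$v(L)=\inf_z\max_{a\in Q(L)}\sqrt{G_z(a)},$$

where $z$ runs over all random points. The function $v$ is nondecreasing. Random points are allowed so that an average of $G$ controls $v$, as the next lemma shows.

**Lemma 3.2.** *Let $1\le L\le\ell$, let $Y$ be as in* (2.3)*, and suppose that $G=G_z\le2$ on $Q(7\ell)$. Then*

$$v(L)^2\le\mathbb EG(Y)+28m^2L/\ell+3L^2\varepsilon .$$

*Proof.* The function associated with the random point $F^Yz$ is $\tilde G(a)=\mathbb EG(a+Y)$. We bound it on $Q(L)$.

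Let $|a-\vartheta s|_\infty\le L$ with $0\le\vartheta\le L^2$. Write $\lfloor\vartheta\rfloor=k_1+\dots+k_J$, where $1\le k_\nu\le\ell$ and $0\le J\le2L$. Put $w_0=0$ and $w_\nu=w_{\nu-1}+\lceil k_\nu s\rceil$. Then $w_\nu\in Q(2L)$, and $w_J$ can be joined to $a$ inside $Q(3L)$ by at most $4mL$ steps $\pm e_i$.

For $w\in Q(3L)$, the box $w+[0,4\ell]^m$ lies in $Q(7\ell)$. So Lemma 2.4 applies to $G$ with $\omega=2$, and (3.1) gives $\mathcal LG\ge-3\varepsilon$ at the points involved. By (2.5),

$$\tilde G(w_\nu)\le\tilde G(w_{\nu-1})+10m^2/\ell+3k_\nu\varepsilon .$$

By (2.4), $\tilde G(a)\le\tilde G(w_J)+8mL/\ell$. Summing these bounds proves the lemma. □

The central step is that $v$ decreases by a fixed factor from one scale to the next.

**Proposition 3.3.** *There are $\delta\in(0,1/2)$, $\Lambda\ge2$ and $M_0>0$, depending only on $K$ and $\sigma$, such that*

$$v(L)\le\max\{\sqrt{1-\delta}\;v(\Lambda L),\ M_0L^2\varepsilon\}\quad\text{for all }L\ge1. \tag{3.2}$$

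*Proof.* Inequality (3.2) persists when $\delta$ is decreased or when $\Lambda$ or $M_0$ is increased. As $m\le1/\sigma$, we may therefore let the constants depend on $m$. Put

$$r=\Big\lceil\frac{80m}{\sigma}\Big\rceil,\qquad \beta=\frac{\sigma}{40m2^m},\qquad T=\frac{\beta}{360Km^3r^2},\qquad \delta=\frac{\beta T}{10},$$

$$\Lambda_0=\frac{56m^2}{\delta},\qquad \Lambda=8r\Lambda_0,\qquad M_0=\frac{144Kmr^2\Lambda_0^2}{\beta}.$$

Suppose that (3.2) fails for some $L$. Then $v(L)>0$, and there is a random point $z_0$ with

$$v(L)^2\le\max_{Q(\Lambda L)}G_{z_0}<v(L)^2/(1-\delta).$$

Multiplying the norm by a constant preserves (2.1), so we may assume that this maximum is $1$. Then $v(L)^2>1-\delta$ and $L^2\varepsilon<1/M_0$. Put

$$\ell=\lceil\Lambda_0L\rceil,\qquad n=80m\ell,\qquad b=\lceil\ell s\rceil,\qquad t=\frac1{3Kmr\ell}.$$

Since $\Lambda_0L\le\ell\le2\Lambda_0L$, our choices give

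$$28m^2L/\ell+3L^2\varepsilon\le\delta,\qquad 30m^2rT/\ell+3r\ell\varepsilon\le\beta t/2. \tag{3.3}$$

They also give $t\le T$, $4r\ell\le\Lambda L$, and $n\le rb_i\le r\ell$ for every $i$.

*Step 1: a lower bound.* Let $U$ be uniform on $[0,n)^m$, let $Y'$ be a copy of $Y$, and put

$$Z=U+Y+Y',\qquad \Phi(z)=\mathbb EG_z(Z).$$

Call a random point $z$ *tame* if $G_z\le1+5T$ on $Q(3r\ell)$. Note that $1+5T\le2$.

For $w\in[0,(2r+3)\ell]^m$ we have $w+Q(7\ell)\subset Q(3r\ell)$. If $z$ is tame, Lemma 3.2 applied to $F^wz$, together with (3.3), gives

$$1-2\delta\le\mathbb EG_z(w+Y)\le1+5T. \tag{3.4}$$

Conditioning on $U+Y'$, we conclude that

$$\Phi(z)\ge1-2\delta\quad\text{for every tame }z. \tag{3.5}$$

In Steps 2 and 3 we show that for each tame $z$ there is a random point $z^+$, on the same probability space, such that

$$\Phi(z^+)\le\Phi(z)-\beta t/2,\qquad \|F^az^+-F^{a+rb}z\|_2\le2t\quad\text{for all }a\in\mathbb N^m. \tag{3.6}$$

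*Step 2: following the orbit.* Fix a tame $z$, with its functions $G$ and $\Delta$. Put

$$\mathcal P=[7\ell,n)^m,\qquad \mathcal E=\frac{\ell}{n^m}\sum_{k=0}^{r-1}\ \sum_{a\in kb+\mathcal P}\Delta(a).$$

Conditioning on everything except $U$ shows that $Z$ takes each value in $\mathcal P$ with probability $n^{-m}$. The same holds for $Z+b-\Xi_\nu$ when $0\le\nu<\ell$.

Let $H(w)=\mathbb EG(w+U+Y')$. By (3.1), for $0\le k<r$ and $0\le\nu<\ell$,

$$\mathbb E\,\mathcal LH(kb+Y+b-\Xi_\nu)=\mathbb E\,\mathcal LG(kb+Z+b-\Xi_\nu)\ge n^{-m}\sum_{a\in kb+\mathcal P}\Delta(a)-3\varepsilon .$$

By (3.4), the oscillation of $H$ on $[0,(r+3)\ell]^m$ is at most $5T+2\delta\le6T$. Apply (2.5) to $H$, with $\ell$ steps, at $w=0,b,\dots,(r-1)b$. Adding the results and using (3.3), we get

$$\Phi(F^{rb}z)\le\Phi(z)-\mathcal E+\beta t/2. \tag{3.7}$$

If $\mathcal E\ge\beta t$, then $z^+=F^{rb}z$ satisfies (3.6).

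*Step 3: moving the orbit towards $x$.* Suppose now that $\mathcal E<\beta t$. Let $\mathcal B=[7\ell,n-\ell)^m$, a box of side $n'=n-8\ell$. Then

$$q:=\mathbb P(Z\in\mathcal B)=(n'/n)^m=\Big(1-\frac1{10m}\Big)^m\ge0.9 .$$

Every $c\in\mathcal B$ satisfies $c\le rb$, so we can define

$$z_c=F^{rb-c}\big((1-t)F^cz+tx\big).$$

For all $a$ we have $\|F^az_c-F^{a+rb}z\|_2\le t\sqrt{G(c)}\le\sqrt2\,t$. This gives the second part of (3.6) for $z_c$. It also gives

$$G_{z_c}(a)\le G(rb+a)+6t\quad\text{for every value $a$ of }Z. \tag{3.8}$$

For $a\in\mathcal B$ we improve (3.8) by Lemma 3.1. Put $N=2r\ell$ and $d=rb+a-c$, so that $0\le d_i\le N$. Join $c$ to $rb+a$ through the points $\lfloor c+\nu d/N\rfloor$, $0\le\nu\le N$. In passing from the index $\nu-1$ to $\nu$, update the coordinates in the order $1,\dots,m$. Each of them increases by $0$ or $1$. Let $\pi_{\nu,i}$ be the point reached after the $i$th update.

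The path has at most $mN$ steps, and $(mN+1)Kt\le1$. Since $\Delta\ge0$, Lemma 3.1 gives

$$G_{z_c}(a)\le G(rb+a)-tG(c)+\frac1\sigma\sum_{\nu=1}^N\sum_{i=1}^m\Delta(\pi_{\nu,i}). \tag{3.9}$$

The coordinate of $\pi_{\nu,i}$ with index $i'$ has the form

$$\lfloor(1-\vartheta)c_{i'}+\vartheta a_{i'}+\vartheta rb_{i'}\rfloor,\qquad \vartheta\in\{(\nu-1)/N,\ \nu/N\},$$

where $\vartheta$ does not depend on $a$ or $c$. If $2k\ell<\nu\le2(k+1)\ell$, then $\vartheta r\in[k,k+1]$, and hence $\pi_{\nu,i}\in kb+\mathcal P$.

Now let $a$ and $c$ be independent and uniform on $\mathcal B$. The coordinates of $\pi_{\nu,i}$ are then independent. Each takes any given value with probability at most $2/n'$, because one of $\vartheta$ and $1-\vartheta$ is at least $1/2$. Therefore

$$\frac q\sigma\,\mathbb E\sum_{\nu,i}\Delta(\pi_{\nu,i})\le\frac q\sigma\,2\ell m\Big(\frac2{n'}\Big)^m\sum_{k=0}^{r-1}\sum_{a'\in kb+\mathcal P}\Delta(a')=\frac{2^{m+1}m}{\sigma}\,\mathcal E<\frac t{20}.$$

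By (3.5), $q\,\mathbb EG(c)\ge\Phi(z)-2(1-q)\ge0.7$. Use (3.9) on the event $Z\in\mathcal B$ and (3.8) on its complement. Averaging over $c$, we find

$$\mathbb E\,\Phi(z_c)\le\Phi(F^{rb}z)-0.7t+0.05t+0.6t=\Phi(F^{rb}z)-t/20 .$$

Since $\beta\le1/20$, this and (3.7) show that some $z^+=z_c$ satisfies (3.6).

*Step 4: the contradiction.* Let $J=\lfloor T/t\rfloor$, so that $T/2\le Jt\le T$. Starting from $z_0$, put $z_{k+1}=z_k^+$. We check inductively that $z_k$ is tame for $k\le J$, so that the construction can be continued.

By (3.6), $\|F^az_k-F^{a+krb}z_0\|_2\le2kt\le2T$. Also $kr\le rT/t\le\ell$, so $krb\in Q(\ell)$. For $a\in Q(3r\ell)$ we thus have $a+krb\in Q(\Lambda L)$, and

$$G_{z_k}(a)\le(1+2T)^2\le1+5T .$$

Hence $z_k$ is tame. Since $\Phi(z_0)\le1$, (3.6) now gives $\Phi(z_J)\le1-\beta T/4<1-2\delta$. This contradicts (3.5). □

**Theorem 3.4.** *Let $X$ be a Banach space satisfying* (2.1)*. Let $F_1,\dots,F_m$ be commuting nonexpansive self-mappings of a convex set $D\subset X$, with a common fixed point $p$. Let $S=\sum s_iF_i$, where $s_i\ge\sigma>0$ and $\sum s_i=1$. There are $M>0$ and $\theta\in(0,1)$, depending only on $K$ and $\sigma$, such that*

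$$\max_i\|x-F_ix\|\le M\|x-Sx\|^\theta\|x-p\|^{1-\theta}\quad\text{for all }x\in D .$$

*In particular, $\mathrm{Fix}(S)=\cap_{i=1}^m\mathrm{Fix}(F_i)$.*

*Proof.* For every random point $z$ we have $\|x-F_ix\|\le\|x-F_iz\|_2+\|z-x\|_2$. Hence $\|x-F_ix\|\le2v(1)$.

The choice $z=p$ shows that $v\le R:=\|x-p\|$. Put $\rho=\sqrt{1-\delta}$. Iterating (3.2) gives

$$v(1)\le\max\{\rho^kR,\ M_0\Lambda^{2k}\varepsilon\}\quad\text{for all }k\ge0 .$$

If $\varepsilon=0$, then $v(1)=0$. Otherwise $0<\varepsilon\le2R$, and we take the largest $k$ with $\Lambda^{4k}\le2R/\varepsilon$. Put $\theta=\log(1/\rho)/(4\log\Lambda)$, which lies in $(0,1/2)$. Then $\rho^{k+1}\le(\varepsilon/2R)^\theta$ and $\Lambda^{2k}\varepsilon\le2R(\varepsilon/2R)^{1/2}$. It follows that

$$v(1)\le(\rho^{-1}+2M_0)\,R\,(\varepsilon/2R)^\theta,$$

which proves the theorem. □

We turn to infinite families. For $n\ge1$, let $M_n$ and $\theta_n$ be the constants of Theorem 3.4 for $K=n$ and $\sigma=1/n$. Fix $\varepsilon_n\in(0,1/n)$ with $M_n(2\varepsilon_n)^{\theta_n}\le1/n$. A positive sequence $(s_i)$ with sum $1$ is called *admissible* if, for infinitely many $n$, there is an $m$ such that

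$$\min_{i\le m}s_i>1/n\quad\text{and}\quad\sum_{i>m}s_i<\varepsilon_n. \tag{3.10}$$

This notion depends neither on the space nor on the mappings.

**Theorem 3.5.** *The admissible sequences form a dense $G_\delta$ subset of the positive sequences with sum $1$, in the $\ell_1$ metric. Let $(s_i)$ be admissible, and let $\{F_i\}_{i\ge1}$ be commuting nonexpansive self-mappings of a closed convex subset of a 2-uniformly smooth Banach space, with $C\ne\emptyset$. Then $\mathrm{Fix}(S)=C$.*

*Proof.* The positive sequences with sum $1$ form a $G_\delta$ subset of $\ell_1$, hence a Baire space. The set $O_n$ of those that satisfy (3.10) for some $m$ is open in this space.

Given a sequence and integers $m,n_0$, choose $n\ge n_0$ with $1/n<\min_{i\le m}s_i$. Scale down the tail beyond $m$ and add the removed mass to $s_1$. This produces an element of $O_n$ at distance at most $2\sum_{i>m}s_i$. So $\cup_{n\ge n_0}O_n$ is dense, and the first assertion follows.

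Now let $x=Sx$ and $p\in C$. If $n\ge K$ and (3.10) holds, then

$$\|x-S_mx\|\le\sum_{i>m}s_i\|F_ix-S_mx\|\le2\varepsilon_n\|x-p\| .$$

Theorem 3.4 gives $\|x-F_ix\|\le\|x-p\|/n$ for $i\le m$. As $n\to\infty$ through such values, $m\to\infty$, because $\varepsilon_n\to0$. Hence $x\in C$. □

We can now solve (1.1) for commuting families.

**Theorem 3.6.** *Let $X$ be 2-uniformly smooth, and let $A$ be $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$. Let $\{F_i\}$ be a finite or countable commuting family of nonexpansive mappings on $X$ with $C\ne\emptyset$, and assume* (C1)–(C3)*. Then* (1.1) *has a unique solution $u_*$, and the following hold.*

(a) *If the family is finite, or the weights are admissible, then the sequence* (1.2) *converges strongly to $u_*$.*

(b) *Let the family be infinite and the positive weights arbitrary. Given $x^k$, let $y^k$ be the first of the points $\big(\tfrac12(I+S_k)\big)^nx^k$, $n=0,1,\dots$, that satisfies*

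$$\max_{i\le k}\|y^k-F_iy^k\|\le1/k,$$

*and put $x^{k+1}=(I-\lambda_kA)y^k$. Then every $y^k$ exists, and $x^k\to u_*$ strongly for every $x^1\in X$.*

*Proof.* In case (a), let $B=S$ and $y^k=\alpha_kx^k+(1-\alpha_k)S_kx^k$. In case (b), let $B$ be an average of the family with any admissible weights. In both cases $\mathrm{Fix}(B)=C$ by Theorems 3.4 and 3.5, so Lemma 2.1 provides $u_*$.

In case (b), the inner iterates are bounded, and their residuals for $S_k$ tend to $0$ by Lemma 2.3. By Theorem 3.4, the test is passed after finitely many steps.

In both cases $\|y^k-u_*\|\le\|x^k-u_*\|$, so

$$\|x^{k+1}-u_*\|\le(1-\lambda_k\tau)\|x^k-u_*\|+\lambda_k\|Au_*\| .$$

Thus $\{x^k\}$, $\{y^k\}$ and $\{Ay^k\}$ are bounded.

Next we show that $x^k-Bx^k\to0$. In case (a), $x^{k+1}=\alpha_kx^k+(1-\alpha_k)w^k$, where

$$w^k=S_kx^k-\frac{\lambda_k}{1-\alpha_k}Ay^k .$$

Since $S_k\to S$ uniformly on bounded sets, $w^k-Sx^k\to0$. Lemma 2.3 therefore applies and gives $x^k-Sx^k\to0$. In case (b), the test gives $y^k-By^k\to0$, and $x^{k+1}-y^k\to0$.

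Finally, (2.2) with $u=x^{k+1}-u_*$ and $y=u+\lambda_kAu_*$ yields

$$\|x^{k+1}-u_*\|^2\le(1-\lambda_k\tau)\|x^k-u_*\|^2+2\lambda_k\langle Au_*,j(u_*-x^{k+1})\rangle .$$

Lemmas 2.1 and 2.2 give $x^k\to u_*$. □

In two cases, equality (1.3) requires less smoothness.

**Proposition 3.7.** *Let $\{F_i\}$ be commuting nonexpansive self-mappings of a closed convex set $D\subset X$ with $C\ne\emptyset$, and let the positive weights be arbitrary. Then $\mathrm{Fix}(S)=C$ in each of the following cases:*

(i) *$X$ is finite-dimensional, with any norm, and the family is finite or countable;*

(ii) *$X$ is uniformly smooth and the family has two members.*

*Proof.* (i) Suppose that $x=Sx\notin C$. After a translation and a scaling, $0$ is a point of $C$ nearest to $x$, and $\|x\|=1$. Let $\Gamma$ be the face of the unit ball that contains $x$ in its relative interior. Since $x=\sum s_iF_ix$ and $\|F_ix\|\le1$, each $F_ix$ lies in $\Gamma$.

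Choose $t\in(0,1)$ so small that $x-t\Gamma\subset(1-t)\Gamma$. For $y\in D\cap t\Gamma$ we have $\|F_iy\|\le t$ and $\|F_ix-F_iy\|\le\|x-y\|=1-t$. Hence

$$F_ix=t\,\frac{F_iy}{t}+(1-t)\,\frac{F_ix-F_iy}{1-t}$$

is a convex combination of two points of the ball, and so $F_iy\in t\Gamma$.

The compact convex set $D\cap t\Gamma$ contains $tx$ and is thus invariant under every $F_i$. By DeMarr's theorem [7], commuting nonexpansive self-mappings of a nonempty compact convex set have a common fixed point. This point is at distance $1-t$ from $x$, a contradiction.

(ii) Put $w(y)=F_1y-F_2y$. If $y=Sy$, then $y-F_2y=s_1w(y)$ and $F_1y-y=s_2w(y)$. For $y+h\in D$, compare $F_1(y+h)$ and $F_2(y+h)$ with $F_1F_2y=F_2F_1y$. This gives

$$\|w(y+h)\|\le\|s_1w(y)+h\|+\|s_2w(y)-h\| .$$

If $w(y)\ne0$, the right side is $\|w(y)\|+o(\|h\|)$.

Let $x=Sx$ and $p\in C$. By [12], there is a nonexpansive retraction $\Pi$ of $D$ onto $\mathrm{Fix}(S)$. The function $\varphi(t)=\|w(\Pi(p+t(x-p)))\|$ is continuous on $[0,1]$, and $\varphi(0)=0$. Its upper right derivative is nonpositive wherever $\varphi>0$. Hence $\varphi(1)=0$, that is, $F_1x=F_2x=x$. □

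The first example shows that commutativity cannot be omitted.

**Example 3.8.** Let $X=\mathbb R^2$, with the norm whose dual norm is given by

$$\|g\|_*^2=\tfrac12(|g_1|+|g_2|)^2+\tfrac12(g_1^2+g_2^2).$$

This function is strongly convex, so $X$ is 2-uniformly smooth. We have $\|(1,0)\|_*=1$ and $|g_1\pm g_2/2|\le\|g\|_*$. Hence the mappings $F_\pm y=y_1(1,\pm\frac12)$ are nonexpansive.

Their only common fixed point is $0$, but $\frac12(F_++F_-)$ fixes $(1,0)$. Moreover, all convex combinations and compositions of $I$, $F_+$ and $F_-$ preserve the first coordinate. So the iteration of [16, Theorem 3.9] for the family $F_+,F_-,F_+,\dots$, with $u=x^1=(1,0)$, does not converge to a common fixed point.

The second example shows that a uniformly Gâteaux differentiable norm is not enough, even for commuting mappings on a space isomorphic to $\ell_2$.

**Example 3.9.** Take a Hilbert space with norm $|\cdot|$ and orthonormal basis $\xi_0$, $\xi_{k,i}$, where $k\ge1$ and $i=1,2,3$. Identify it with its dual. Put $t_k=0.9^k$ and

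$$N(g)=\max\Big\{\frac{|g|}{11},\ \sup_{k,i}|g(\xi_0+\xi_{k,i})|\Big\},$$

$$\psi(g)=0.01\,g(\xi_0)^2+\frac1{20}\sum_{k,i}(t_{k-1}-t_k)\,g(\xi_{k,i})^2 .$$

Let $X$ carry the equivalent norm whose dual norm is given by $\|g\|_*^2=0.99N(g)^2+\psi(g)$. By the convexity of $N^2$,

$$2\|g\|_*^2+2\|g'\|_*^2-\|g+g'\|_*^2\ge\psi(g-g').$$

A bounded sequence on which $\psi$ tends to $0$ is weakly null. Thus the dual norm is weak$^*$ uniformly rotund, and the norm of $X$ is uniformly Gâteaux differentiable [8, Theorem II.6.7].

The vectors $\xi_0+0.99\,\xi_{k,i}$ have norm at most $1$, because $0.99N(g)+0.01|g(\xi_0)|\le\|g\|_*$. Let $\chi_i:[0,1]\to X$ be the $1$-Lipschitz curve with $\chi_i(0)=0$ and derivative $\xi_0+0.99\,\xi_{k,i}$ on $(t_k,t_{k-1})$. Put $x=\frac13\sum_i\chi_i(1)$. We claim that

$$\|x-\chi_i(t)\|\ge1\quad\text{for all }t\in[0,1]. \tag{3.11}$$

Let $t\in(t_k,t_{k-1}]$. Put $\omega=t_k-t_{k+30}$, so that $0.86t\le\omega\le t$, and let $g=\xi_0-2\sum_{n=k+1}^{k+30}\xi_{n,i}$. Then $N(g)=1$ and $\|g\|_*^2=1+\omega/5$. Therefore

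$$g(x-\chi_i(t))=1-t+1.32\,\omega\ge1+t/10\ge\|g\|_* .$$

This proves (3.11) for $t>0$. The case $t=0$ follows by continuity.

Define nonexpansive mappings on $X$ by

$$F_iy=\chi_i\big(\max\{0,\,1-\|y-x\|\}\big),\qquad i=1,2,3 .$$

By (3.11), $F_iF_{i'}=0$ for all $i,i'$. So the mappings commute and $C=\{0\}$. However, $x\neq0$ is a fixed point of $S=\frac13(F_1+F_2+F_3)$. With $Ay=y-x$ and $x^1=x$, the sequence (1.2) stays at $x$.

**Remark 3.10.** In the setting of Theorem 3.4, let $y^n=\big(\frac12(I+S)\big)^ny^0$. By [6], $\|y^n-Sy^n\|\le4\|y^0-p\|/\sqrt{\pi n}$. Hence

$$\max_i\|y^n-F_iy^n\|\le4M\|y^0-p\|\,n^{-\theta/2}.$$

This rate is independent of the dimension, and each iteration evaluates every $F_i$ once. The exponent supplied by our proof is very small, and we have not tried to optimize it.

**Remark 3.11.** Two questions remain open here. We do not know whether (1.3) holds for three or more commuting mappings in every uniformly smooth space. Nor do we know whether admissibility can be dropped from Theorem 3.5.
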